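# Nonparametric Interaction Selection under Fixed-Point Identifiability: Sample Size Exponents With and Without Heredity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many observations are needed to recover all main effects and interactions of the nonparametric two-way interaction model under fixed-point identifiability. We assume Gaussian errors, Hölder components of smoothness $\beta\ge1/2$, a joint design density bounded above and below, and polynomially many predictors. The answer depends on the number $s$ of important terms, the largest number $\Delta$ of interactions sharing a predictor, and the signal strength. Our upper and lower bounds agree up to an arbitrarily small power of the sample size. For $\beta\ge1$, a small fixed signal and an unknown density, the threshold is $s^{1+1/\beta}$ under strong heredity and $(s\Delta^{1/\beta})^{1+1/\beta}$ under weak or no heredity. For a known density, the worst-case thresholds fall to $s$ and $s\Delta^{1/\beta}$. Given the class parameters, all thresholds are attained in polynomial time.

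*Key words and phrases:* Diverging dimensionality, heredity, minimax lower bound, random design, variable selection.

## 1. Introduction

Interaction selection asks which predictors affect a response and which pairs of them act jointly. Many methods exist, but much less is known about how much data the task requires when the effects have no parametric form.

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and

$$Y=m(X)+\epsilon,\qquad m(x)=\alpha+\sum_{j}m_j(x_j)+\sum_{j<k}m_{jk}(x_j,x_k).\tag{1.1}$$

Following Gustafson (2000) and Dong and Wu (2022), we identify the components at a fixed point, here the center of the cube:

$$m_j(1/2)=0,\qquad m_{jk}(1/2,\cdot)=m_{jk}(\cdot,1/2)=0.\tag{1.2}$$

Thus $m_j$ is the effect of $X_j$ with all other predictors held at their reference values. It is the counterpart of a linear term in quadratic regression. The targets are $\mathcal M=\{j:m_j\ne0\}$ and $\mathcal I=\{\{j,k\}:m_{jk}\neq0\}$. Strong heredity says that both members of each pair in $\mathcal I$ lie in $\mathcal M$. Weak heredity says that at least one does.

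For quadratic regression, heredity was exploited by Choi, Li and Zhu (2010), Bien, Taylor and Tibshirani (2013) and Hao and Zhang (2014). In that model, the minimax estimation rates under strong and weak heredity differ only in logarithmic terms (She, Wang and Jiang (2018)).

Nonparametric selectors were proposed by Lin and Zhang (2006) and Radchenko and James (2010). Dong and Wu (2022) select $(\mathcal M,\mathcal I)$ through smoothing bandwidths, without heredity. Their theory is for fixed $d$, and they ask for an extension to diverging dimension.

Sharp selection boundaries are known in white noise models or with a known design (Comminges and Dalalyan (2012); Butucea and Stepanova (2017); Stepanova and Turcicova (2025)). They concern relevant variables or components centered by integration, rather than the main effects in (1.2). Tyagi and Vybíral (2018) use fixed-point components, but choose the points at which $m$ is evaluated. Bhattacharya, Fan and Mukherjee (2024) and Ferrere, Gamboa and Loubes (2026) study estimation in diverging dimension. The closest selection result is that of Wahl (2014), who analyzes exhaustive search in additive models with an unknown dependent design. His sufficient sample size exceeds the white noise bound in two ways: the testing term carries a power of $s$, and there is an additional term of order $s^{1+1/(2\beta)}$ for a fixed signal.

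We find the sample size exponent for recovering $(\mathcal M,\mathcal I)$ under Conditions 1–4 of Section 2. These require Gaussian errors, $\beta$-Hölder components, a design density bounded above and below, and polynomial dimension. Suppose that at most $s$ terms are important and that each predictor is in at most $\Delta$ interactions. Table 1 gives the result for a small fixed signal strength and $\beta\ge1$. Section 4 also covers vanishing signals and $\beta\geq1/2$.

**Table 1.** Sample size thresholds, up to factors $n^{o(1)}$. In parentheses is the critical dimension $d$ when $\beta=2$ and no sparsity is assumed.

| | Known density (worst case) | Unknown density |
|---|---|---|
| Strong heredity | $s\quad(n^{1/2})$ | $s^{1+1/\beta}\quad(n^{1/3})$ |
| Weak or no heredity | $s\Delta^{1/\beta}\quad(n^{2/5})$ | $(s\Delta^{1/\beta})^{1+1/\beta}\quad(n^{4/15})$ |

The lower right entry settles, for these classes, how fast the dimension may diverge in the problem of Dong and Wu. Three further conclusions hold under the same conditions.

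First, dropping strong heredity has a polynomial cost, and weak heredity saves nothing in the exponent. Second, the main effects are the bottleneck. There is a polynomial range of sample sizes in which $m$ can be estimated consistently and $\mathcal I$ recovered exactly, while no method can decide whether one given main effect is present. Third, not knowing the density raises each threshold of Table 1 to the power $1+1/\beta$, even if the density is within $1/\log n$ of uniform. In the two-way model, the analogue of Wahl's first excess can therefore be removed, and that of his second cannot.

The lower bound for an unknown density uses a prior that cancels the normalizing constant of the likelihood. This reduces the problem to rational approximation. The idea that an unknown design can hide a dense signal comes from linear models (Verzelen and Gassiat (2018); Kong and Valiant (2018)); see also Aronow and Lopatto (2026) on rough designs. Our other lower bound uses the random signs of Ingster and Suslina (2003). The screening analysis follows the usual argument for greedy selection (Das and Kempe (2011)).

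Section 2 sets up the model classes and sieves. Section 3 describes the selector, and Section 4 states the results. Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Model Classes and Sieves

### 2.1. Conditions

Let $\mu$ be the uniform law and $\|\cdot\|$ the $L^2(\mu)$ norm. Integrals are with respect to $\mu$, and $|\cdot|$ is the Euclidean norm. The $\beta$-Hölder norm is the largest of the sup norms of the derivatives of order less than $\beta$ and the corresponding Hölder seminorms of the highest of these.

The *strength* of $m_j$ is its $L^2$ distance from the constants. The strength of $m_{jk}$ is its distance from the additive functions. By (1.2), a component has strength zero only if it vanishes.

Fix $\beta\ge1/2$, $\kappa>1$ and $A>0$. The integers $d,s,\Delta$ and the number $\rho$ may depend on $n$.

**Condition 1.** $\epsilon\sim N(0,1)$ is independent of $X$, and $X$ has a density $p$ with $1/\kappa\le p\le\kappa$.

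**Condition 2.** $|\alpha|\le1$, and every $m_j$ and $m_{jk}$ has $\beta$-Hölder norm at most one.

**Condition 3.** $|\mathcal M|+|\mathcal I|\le s$, each predictor lies in at most $\Delta$ pairs of $\mathcal I$, and every nonzero component has strength at least $\rho$.

**Condition 4.** $10\le d\le n^A$, $10\le s\le d\Delta$, $1\le\Delta\le\min(s,d)$ and $0<\rho\le\rho_0$, where $\rho_0$ is a small constant depending only on $\beta$.

The choice $s=d^2$, $\Delta=d$ imposes no sparsity. We distinguish case (S), in which strong heredity is assumed, from case (N), in which weak heredity or no heredity is assumed. Put $h=(\rho/\Delta)^{1/\beta}$ and

$$\begin{aligned}
\text{(S)}:&\quad W=\rho^{-2-1/\beta},&&\theta^2=\rho^2,\\
\text{(N)}:&\quad W=\Delta^{1+1/\beta}\rho^{-2-3/(2\beta)},&&\theta^2=(\rho/\Delta)^2(1+\Delta h).
\end{aligned}$$

The thresholds for a known and an unknown density will be

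$$N_{\rm kn}=W+sW^{1/(1+\beta)},\qquad N_{\rm un}=W+s^{1+1/\beta}\theta^{-2/\beta}.\tag{2.1}$$

In both cases $\theta^2\le2\rho^2\le 1$ and $W\ge\rho^{-2-1/\beta}$.

### 2.2. Centered components

A *term* $e$ is a singleton or a pair of predictors. Write $m=f_\emptyset+\sum_ef_e$, where $f_e$ depends on $x_e$ and integrates to zero in each of its arguments. Let $\partial j$ be the set of neighbors of $j$ in $\mathcal I$. The strength of $m_{jk}$ is $\|f_{jk}\|$, and

$$m_j=f_j+\sum_{k\in\partial j}f_{jk}(\cdot,1/2)+\text{constant}.\tag{2.2}$$

A main effect thus involves the values of up to $\Delta$ surfaces along a line.

### 2.3. Sieves

For $M$ a power of two, let $U_M$ consist of the mean-zero functions on $[0,1]$ that are polynomials of degree less than $\beta$ on each of $M$ equal cells. Let $V_e(M)=U_M\otimes U_M$ for a pair and $V_e(M)=U_{M^2}$ for a singleton, in the variables $x_e$. These spaces are mutually orthogonal and have dimension $O(M^2)$. For a set $\mathcal S$ of terms, $V_{\mathcal S}(M)$ is the sum of the constants and the spaces $V_e(M)$, $e\in\mathcal S$.

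Let $\ell=\lceil\log n\rceil$. Define $M$, $M_0$, $M_1$ and $1/b$ by rounding the following up to powers of two, respectively:

$$(\ell^{10}s/\theta^2)^{1/(2\beta)},\qquad\{\ell^2(\Delta+\rho^{-2})\}^{1/(2\beta)},\qquad(\ell/\rho)^{1/\beta},\qquad\ell^{1/\beta}/h.$$

For large $n$, $M_1\le M_0\le M$. We fit at the fine resolution $M$, and screen and test at the coarser ones.

## 3. Selecting Main Effects and Interactions

Split the sample into $7\ell^2$ blocks of size $n_0=\lfloor n/(7\ell^2)\rfloor$.

### 3.1. Testing one term

To each term we attach a vector $\Psi$ of functions. For a pair $e$, it is an orthonormal basis of $V_e(M_1)$. For a singleton $j$, it is

$$\Psi(x)=\varphi(x_j)\Big[1+\sum_{k\in\partial j}\{K(x_k)-1\}\Big].\tag{3.1}$$

Here $\varphi$ is an orthonormal basis of $U_{M_1}$, and the neighbors are read from the estimate of $\mathcal I$. The kernel $K$ is supported on $J=[1/2-b,1/2+b]$, is $O(1/b)$ in sup norm, and satisfies $\int KP=P(1/2)$ for polynomials $P$ of degree less than $\beta$.

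A *vote* computes two estimates of $\int m\Psi$ from separate blocks. It declares the term present if their inner product exceeds $\rho^2/3$. A *test* takes the majority of $\ell^2$ votes based on disjoint blocks.

### 3.2. Unknown density

On a given block, let $P_{\mathcal S}$ and $P_{\mathcal S,e}$ be the least squares projections for $V_{\mathcal S}(M)$ and $V_{\mathcal S}(M)+V_e(M_0)$. Put

$$T_e=|(P_{\mathcal S,e}-P_{\mathcal S})Y|^2-\operatorname{rank}(P_{\mathcal S,e}-P_{\mathcal S}).$$

**Algorithm 1.** Each step uses its own blocks.

*Step 1.* Start from $\mathcal S=\emptyset$. On each of $\ell^2$ blocks in turn, add the $s\ell$ terms outside $\mathcal S$ with the largest $T_e$ (all of them, if fewer remain), together with the singletons they contain.

*Step 2.* Test each pair in $\mathcal S$. The pairs declared present form $\widehat{\mathcal I}$.

*Step 3.* In case (S), put every predictor occurring in $\widehat{\mathcal I}$ into $\widehat{\mathcal M}$, and test the other singletons of $\mathcal S$. In case (N), test every singleton of $\mathcal S$. Put those declared present into $\widehat{\mathcal M}$.

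The votes use $\int\widehat F\Psi$, where $\widehat F$ is the least squares fit from $V_{\mathcal S}(M)$ on one block.

There is one exception. If $j$ has neighbors and $\Delta h<1$, we add a backfitting step on a second block, confined to strips around the reference values. For $k\in\partial j$ and a response vector $y$, let $\widehat g_k$ be the least squares fit to $y$ from $\sum_{e\in\mathcal S,\,e\ni k}V_e(M)$, using only observations with $X_k\in J$. Put $A_ky=\int\widehat g_k(x)\varphi(x_j)K(x_k)$. The estimate is

$$\int\widehat F\Psi+\sum_{k\in\partial j}A_k\{Y-\widehat F(X)\}.\tag{3.2}$$

### 3.3. Known density

Given a pilot $F$ from other blocks, an unbiased estimate of $\int m\Psi$, for any $\Psi$, is

$$\int F\Psi+\frac1{n_0}\sum_i\frac{Y_i-F(X_i)}{p(X_i)}\Psi(X_i).\tag{3.3}$$

We run Steps 2 and 3 with (3.3) and with $\mathcal S$ the set of all terms. Step 1 is replaced by the following iterated block thresholding.

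For a term $e$, let $D_{e,i}$ be the difference of the $L^2(\mu)$ projections on $U_{2^i}^{\otimes e}$ and $U_{2^{i-1}}^{\otimes e}$, the latter being zero for $i=0$. For $e=\emptyset$ there is a single level, which is the mean. Start from $F=0$ and $V=\ell s^2$, and do the following on each of $\ell^2$ blocks.

(a) Estimate every $D_{e,i}m$ with $2^{|e|i}\le n_0$ by applying (3.3) to its coefficients.

(b) Let the new $F$ be the sum of those estimates whose maximum modulus exceeds $2\tau_{e,i}$, where $\tau_{e,i}=\ell^5(2^{|e|i}V/n_0)^{1/2}$. The maximum is over fixed interpolation nodes in each cell, so it is equivalent to the sup norm.

(c) Replace $V$ by $\max(V/2,V_*)$, where $V_*=\ell\{1+s(s\ell^{11}/n_0)^\beta\}$.

## 4. Consistency and Its Limits

**Theorem 1.** *Assume Conditions 1–4, in case (S) or (N), and fix $\eta>0$.*

(a) *If $N_{\rm un}\le n^{1-\eta}$, Algorithm 1 satisfies $P(\widehat{\mathcal M}=\mathcal M,\widehat{\mathcal I}=\mathcal I)\to1$, uniformly in $m$ and $p$.*

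(b) *If $p$ is known and $N_{\rm kn}\le n^{1-\eta}$, the same holds for the selector of Section 3.3.*

*Both selectors use polynomially many arithmetic operations. With the hypothesis of (a) and the tuning for case (S), Steps 1 and 2 recover $\mathcal I$, and $\|\widehat F-m\|\to0$ in probability, even if heredity fails.*

**Theorem 2.** *Consider the class defined by Conditions 1–4, in case (S) or (N), and fix $\eta>0$. In each of the following situations, every selector has worst-case error probability at least $1/2-o(1)$.*

(a) *$N_{\rm un}\ge n^{1+\eta}$, and $p$ is known only to satisfy $\|p-1\|_\infty\le1/\log n$.*

(b) *$N_{\rm kn}\ge n^{1+\eta}$, and $p$ is known to be uniform.*

*In case (N), this remains true under weak heredity, with $\mathcal I$ revealed, and when the only task is to decide whether $1\in\mathcal M$.*

Substitution in (2.1) gives two special cases. A critical value is understood up to arbitrarily small powers of $n$, as in the theorems.

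**Corollary 1.** *Under Conditions 1–4 with $\rho$ fixed and $\beta\ge1$, the thresholds are those of Table 1. In particular, with an unknown density and no sparsity, the critical dimension is*

$$d=n^{\beta/(2\beta+2)}\ \text{ in case (S)},\qquad d=n^{\beta^2/\{(\beta+1)(2\beta+1)\}}\ \text{ in case (N)}.$$

Between these two dimensions, and without strong heredity, $m$ and $\mathcal I$ can be learned but $\mathcal M$ cannot.

**Corollary 2.** *Under Conditions 1–4 with $s$ fixed, the critical signal strength is $n^{-2\beta/(4\beta+2)}$ in case (S) and $n^{-2\beta/(4\beta+3)}$ in case (N), whether or not the density is known.*

The last rate is the usual testing rate for a function of three variables, although $m_j$ is univariate.

## 5. Discussion

Theorem 2 applies to every method, including the bandwidth selector of Dong and Wu (2022). We have not shown that their selector attains the thresholds. Ours is built for analysis: it splits the sample many times and uses $\beta,s,\Delta,\rho$ and the error variance. Adaptation to these quantities and the size of the subpolynomial factors remain open.

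Condition 1 is a dimension-free version of the classical design condition of Stone (1994). It is restrictive for the upper bounds when $d$ is large. The lower bounds automatically extend to any larger class of designs.

The cost of dropping heredity is tied to the meaning that (1.2) gives to a main effect. We make no such claim for main effects defined by averaging over the other predictors.

## Appendix A. Proof of Theorem 1

Constants $c,C$ depend only on $\beta,\kappa,A,\eta$, and $n$ is large. An event is *negligible* if its probability is smaller than every power of $n$. We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product on a block. Under either hypothesis of the theorem, $s\le n^{1-\eta}$ and $\rho\ge1/n$. All dimensions are therefore polynomial in $n$, which gives the claim on running time.

Let $\mathcal S^*$ consist of $\mathcal I$, the singletons contained in its pairs, and the singletons from $\mathcal M$. Then $|\mathcal S^*|\le3s$, and $f_e=0$ for terms outside $\mathcal S^*$. Put $\delta_j=1+|\partial j|\le2\Delta$, so that $\sum_{j\in\mathcal S^*}\delta_j\le4s$. The Hölder norms of $f_{jk}$ and $f_j$ are at most $C$ and $C\delta_j$. By Taylor's theorem, their projections on $V_e(M')$, for any resolution $M'$, have sup norm errors at most

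$$CM'^{-\beta}\quad\text{and}\quad C\delta_jM'^{-2\beta}.\tag{A.1}$$

### A.1. Reduction to bias and variance

In analyzing Step 3, we may assume that Step 2 has returned $\mathcal I$. Put $\xi=\int m\Psi$ for a pair and $\xi=\int m_j\varphi$ for a singleton. Since $M_1^{-\beta}\le\rho/\ell$, we have $\xi=0$ for an absent term and $|\xi|\ge0.9\rho$ for a present one. By (2.2),

$$\Big|\int m\Psi-\xi\Big|\le C\Delta b^\beta=o(\rho).$$

Moreover, $\int\Psi\Psi^T=\omega I$. Here $\omega=1$, except for a singleton with neighbors, for which $\omega\le C\Delta/b\le C\ell^2\Delta/h$. If $q$ is the length of $\Psi$, every test that is performed thus satisfies

$$\omega\sqrt q\le\ell^C\rho^2W.\tag{A.2}$$

**Lemma 1.** *Suppose that, given some $\sigma$-field and with probability $1-o(1)$, the two estimates in a vote are independent, have means within $o(\rho)$ of $\int m\Psi$, and have covariances at most $vI$, where $v\sqrt q=o(\rho^2)$. Then an error of the test is negligible.*

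*Proof.* The inner product has conditional mean $o(\rho^2)$ if $\xi=0$, and $(1+o(1))|\xi|^2$ if $|\xi|\ge0.9\rho$. Its variance is at most $qv^2+2v(|\xi|+\rho)^2$. By Chebyshev's inequality, a vote is correct with probability $1-o(1)$. Given the earlier steps, the $\ell^2$ votes are independent, so the majority errs with probability at most $e^{-c\ell^2}$. ∎

### A.2. Screening

Assume $N_{\rm un}\le n^{1-\eta}$. Let $\bar f_e$ be the projection of $f_e$ on $V_e(M)$, and let $\bar m=f_\emptyset+\sum\bar f_e$. Since $M^{2\beta}\ge\Delta$, (A.1) gives

$$\sum_e\|f_e-\bar f_e\|_\infty^2\le CsM^{-2\beta}\le C\theta^2/\ell^{10}.\tag{A.3}$$

By Markov's inequality, on any block,

$$\|m-\bar m\|_n^2\le\theta^2/\ell^6\quad\text{with probability }1-O(\ell^{-4}).\tag{A.4}$$

**Lemma 2.** *Outside a negligible event, $c\|F\|\le\|F\|_n\le C\|F\|$ on every block, for all $F\in V_{\mathcal T}(M)$ and all sets $\mathcal T$ of at most $s\ell^4$ terms.*

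*Proof.* Products of Walsh functions with Legendre polynomials repeated over the cells give uniformly bounded orthonormal bases of the spaces $V_e(M)$. After division by $\sqrt p$, these functions and the constant form a bounded orthonormal system for the law of $X$, of polynomial size.

For such a system, the empirical and population squared norms agree within factors $1/2$ and $3/2$ on all combinations of $k$ elements, with probability at least $1-e^{-\ell^2}$, once $n_0\ge Ck\ell^4$ (Foucart and Rauhut (2013), Theorem 12.32). Here $k\le Cs\ell^4M^2\le\ell^CN_{\rm un}$. Finally, use $1/\kappa\le p\le\kappa$. ∎

**Lemma 3.** *With probability tending to one, Step 1 ends with $\mathcal S\supseteq\mathcal S^*$.*

*Proof.* Throughout, $|\mathcal S|\le3s\ell^3$. Assume that Lemma 2 and (A.4) hold on all screening blocks.

Fix a round in which $\mathcal D=\mathcal S^*\setminus\mathcal S$ has $k\ge1$ elements, and put $E=\sum_{\mathcal D}\|f_e\|^2$. If a singleton is in $\mathcal D$, so is every pair of $\mathcal I$ containing it. Pairs of $\mathcal I$, and singletons of $\mathcal S^*$ without neighbors, have $\|f_e\|\ge\rho$. Hence

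$$E\ge k\rho^2/3,\qquad\sum_{j\in\mathcal D}\delta_j\le2k.$$

Let $g_e$ be the projection of $f_e$ on $V_e(M_0)$, and let $g=\sum_{\mathcal D}g_e$. By (A.1), $\sum_{\mathcal D}\|f_e-g_e\|^2\le Ck\rho^2/\ell^2=o(E)$. So $m$ is the sum of $g$, an element of $V_{\mathcal S}(M)$, and a remainder of squared empirical norm $o(E)$. Since $g$ is orthogonal to $V_{\mathcal S}(M)$ in $L^2(\mu)$, Lemma 2 shows that $r=(I-P_{\mathcal S})m$ satisfies

$$\|r\|_n^2\le CE,\qquad\langle r,g\rangle_n\ge cE.$$

For $e\notin\mathcal S$, put

$$\nu_e=\|(P_{\mathcal S,e}-P_{\mathcal S})m\|_n^2=\sup_{F\in V_e(M_0)}\frac{\langle r,F\rangle_n^2}{\|(I-P_{\mathcal S})F\|_n^2}.$$

The denominator is comparable to $\|F\|^2$. Using orthogonality and Lemma 2 again, we obtain, for every set $\mathcal T$ of at most $s\ell$ terms outside $\mathcal S$,

$$\sum_{\mathcal T}\nu_e\le C\|r\|_n^2\le CE,\qquad\sum_{\mathcal D}\sqrt{\nu_e}\,\|f_e\|\ge c_1E.\tag{A.5}$$

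Call $e\in\mathcal D$ *large* if $\nu_e\ge c_1^2E/(4k)$. The other terms contribute at most $c_1E/2$ to the second sum. By (A.5) and the Cauchy–Schwarz inequality, the large terms have $\sum\|f_e\|^2\ge cE$.

A noncentral chi-square variable with $q$ degrees of freedom and noncentrality $\lambda$ is within $2\sqrt{(q+2\lambda)x}+2x$ of its mean with probability at least $1-2e^{-x}$ (Birgé (2001), Lemma 8.1). The errors in this block are independent of $\mathcal S$ and of the design. So, outside a negligible event, for all $e$,

$$|T_e/n_0-\nu_e|\le\nu_e/2+C\ell^2M_0/n_0=\nu_e/2+o(\rho^2).$$

The last step uses $M_0/\rho^2\le\ell^C(\Delta+\rho^{-2})^{1+1/(2\beta)}\le\ell^CN_{\rm un}$.

Any term ranked at least as high as a large term therefore has $\nu_e\ge cE/k$. By (A.5), there are at most $Ck<s\ell$ such terms. All large terms are thus added, and $E$ shrinks by a factor $1-c$. Initially $E\le Cs\Delta$, and $E\ge\rho^2/3$ while $\mathcal D\neq\emptyset$. Hence $\ell^2$ rounds suffice. ∎

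### A.3. The tests for an unknown density

Fix $\mathcal S\supseteq\mathcal S^*$. Condition on the design points used in a vote, and assume that Lemma 2 and (A.4) hold there. Then

$$\widehat F=\bar m+R+Z,\qquad\|R\|\le C\theta/\ell^3.$$

Here $R\in V_{\mathcal S}(M)$ is the fit to $m-\bar m$. The function $Z$ is the fit to the errors, and its orthonormal coefficients are centered with covariance at most $CI/n_0$.

The estimate $\int\widehat F\Psi$ has squared bias at most $C\omega\theta^2/\ell^6$ and covariance at most $C\omega I/n_0$. The bias is $o(\rho)$ if $\omega=1$. It is also $o(\rho)$ in case (N) if $\Delta h\ge1$, because then $\theta^2\le2\rho^2h/\Delta$. By (A.2), Lemma 1 applies.

None of this argument uses heredity. Since $\dim V_{\mathcal S}(M)=o(n_0)$, it also proves the last assertion of the theorem.

It remains to treat (3.2). Now $\Delta h<1$, so $\theta\le\sqrt2\rho/\Delta$ and $M\ge1/b$. Thus $J$ is a union of cells, and $\widehat g_k1_J(x_k)\in V_{\mathcal S}(M)$. By Lemma 2 this function is uniquely determined, and

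$$|A_ky|^2\le\frac Cb\|\widehat g_k1_J\|^2\le\frac C{n_0b}\sum_{i:X_{ik}\in J}y_i^2.\tag{A.6}$$

*Variance.* An observation lies in $\ell$ or more of the strips with probability at most $\kappa(2\Delta b)^\ell/\ell!$, which is negligible. Otherwise, (A.6) and the Cauchy–Schwarz inequality give $\|\sum_kA_k\|_{\rm op}^2\le C\ell\Delta/(n_0b)$. This controls the errors of the second block. By Lemma 2, the map $Z\mapsto\int Z\Psi-\sum_kA_kZ$ has squared norm at most $C\ell\Delta/b$ on $V_{\mathcal S}(M)$. The covariance of (3.2) is therefore at most $vI$, where $v=C\ell\Delta/(n_0b)$. This gives $v\sqrt q\le\ell^C\rho^2W/n=o(\rho^2)$.

*Bias.* Write $R=R_k+R_{-k}$, where $R_k$ collects the centered components that involve $x_k$. The fit on the strip reproduces $R_k$, so

$$\int R\,\varphi(x_j)\{K(x_k)-1\}=\int R_k\,\varphi(x_j)K(x_k)=A_kR_k.$$

The bias of (3.2) is consequently

$$\int(\bar m-m)\Psi+\int R\,\varphi(x_j)+\sum_{k\in\partial j}A_k(m-\bar m-R_{-k}).$$

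By (A.3) and $\int|K|\le C$, the first two terms are $O(\Delta\theta/\ell^3)$.

For every fixed $x_k$, the components of $m-\bar m$ that involve $x_k$ are orthogonal in the remaining variables, and so are those that do not. Also, $R_{-k}$ does not depend on $x_k$. Hence

$$\int(m-\bar m-R_{-k})^2\,dx_{-k}\le C\theta^2/\ell^6\quad\text{for every }x_k.$$

The second block is independent of $R$. For this function, the right side of (A.6) thus has expectation at most $C\theta^2/\ell^6$ over that block. Summing the square roots over $k$ and using Markov's inequality, we find that the bias is $O_P(\Delta\theta/\ell^3)=O_P(\rho/\ell^3)$. Lemma 1 and a union bound over the terms prove part (a).

### A.4. Known density

For a function $F$ of order two with centered components $F_e$, including $e=\emptyset$, put $\|F\|_*^2=\sum_e\|F_e\|_\infty^2$.

For $r\ge2$ and $E(\zeta_2\mid\zeta_1)=0$, one has $\|\zeta_1+\zeta_2\|_r^2\le\|\zeta_1\|_r^2+(r-1)\|\zeta_2\|_r^2$ (Rio (2009)). Apply this to the martingale differences $F_k+\sum_{j<k}F_{jk}$, and then within each of them. It gives $\|F\|_{L^r(\mu)}\le r\|F\|_*$, and so

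$$\mu(|F|>\ell^2\|F\|_*)\le e^{-c\ell^2}.\tag{A.7}$$

Also $\|F\|_\infty\le d\|F\|_*$, so this exceptional set can be ignored in the moment bounds below.

We show by induction that $\|m-F\|_*^2\le V$ outside a negligible event. This holds initially, because $\|m\|_*^2\le Cs^2$.

The kernel of $D_{e,i}$ is bounded by $C2^{|e|i}$, as is its squared integral in one argument. By (A.7), the residuals in (3.3) may be truncated at $C\ell^2\sqrt V$. Bernstein's inequality and a union bound over the nodes show that every estimate is within $\tau_{e,i}$ of $D_{e,i}m$ at all nodes. After thresholding, its sup norm error is at most $C\min(\tau_{e,i},\|D_{e,i}m\|_\infty)$.

Terms outside $\mathcal S^*$ thus have zero error. For the other components, sum over the levels, splitting at any resolution $Q_e$ with $1\le Q_e^{|e|}\le n_0$. If $H_e$ is the Hölder norm of $f_e$, the squared sup norm error is at most

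$$C\ell^{10}Q_e^{|e|}V/n_0+CH_e^2Q_e^{-2\beta}.$$

For the mean, only the first summand is present. Take $Q_e=Q=\{n_0/(s\ell^{11})\}^{1/2}$ for pairs and $Q_j=\delta_jQ^2$ for singletons. Since $\beta\ge1/2$, we have $\delta_j^{2-2\beta}\le\delta_j$. The total is at most $CV/\ell+CsQ^{-2\beta}\le\max(V/2,V_*)$, which completes the induction.

At the end $V=V_*$. By (A.7), the unbiased estimate (3.3) has covariance at most $vI$ with $v=C\ell^4V_*\omega/n_0$. By (A.2),

$$\frac{v\sqrt q}{\rho^2}\le\ell^C\Big(\frac Wn+\frac{s^{1+\beta}W}{n^{1+\beta}}\Big)\to0$$

when $N_{\rm kn}\le n^{1-\eta}$. Lemma 1 proves part (b). ∎

## Appendix B. Proof of Theorem 2

We construct two priors under which the targets differ and the laws of the data have total variation distance $o(1)$. It suffices that each prior gives mass $1-o(1)$ to the class. We may assume $\eta\le1$, and we put $\zeta=\eta/15$. The resolutions used below are unrelated to those of Section 2.3.

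### B.1. The signal

Fix $\psi\in C_c^\infty(0,1)$, odd about $1/2$, with $\int\psi^2=1$. For even $Q$, put $\psi^Q_a(x)=\psi(Qx-a)$ for $0\le a<Q$. These functions have mean zero and vanish at $1/2$. Let $C_1$ be a large constant, and take $Q$ even and within a factor two of $\rho^{-1/\beta}/C_1$. Below, $\sigma$ is a vector of signs.

In case (S), let the baseline $m^0$ have main effects $(x_j-1/2)/2$ for $j=1,2$, and put

$$u_\sigma=\rho\sum_{a,a'}\sigma_{aa'}\psi^Q_a(x_1)\psi^Q_{a'}(x_2).$$

Adding $u_\sigma$ creates an interaction of strength $\rho$.

In case (N), let $\Delta'=\lceil\Delta/10\rceil$. For $k=2,\dots,\Delta'+1$, give $m^0$ the main effect $(x_k-1/2)/2$ and the interaction $(x_1-1/2)(x_k-1/2)/2$. Fix $K_0\in C_c^\infty(-1,1)$ with $K_0(0)=1$ and $\int K_0=0$. Put

$$\phi_\sigma=\sum_a\sigma_a\psi_a^Q,\qquad u_\sigma=\frac\rho{\Delta'}\,\phi_\sigma(x_1)\sum_{k=2}^{\Delta'+1}K_0\Big(\frac{x_k-1/2}{C_1h}\Big).$$

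Under (1.2), $u_\sigma$ has the single main effect $\rho\phi_\sigma(x_1)$, of strength $\rho$, and the interactions $(\rho/\Delta')\phi_\sigma(K_0-1)$.

Choose $C_1$ large and then $\rho_0$ small. In both cases, every component of $u_\sigma$ then has Hölder norm at most $1/100$, and $C_1h\le1/2$. The baseline components have Hölder norm at most $1/2$ and strength at least $1/24$. So $m^0$ and $m^0+u_\sigma$ belong to the class, and use at most $s/2$ terms and $d/2$ predictors. In case (N), they have the same $\mathcal I$, both satisfy weak heredity, and they differ in whether $1\in\mathcal M$.

Let $q$ be the number of signs, and let $u$ be $u_\sigma$ with all signs positive. Direct calculation gives

$$\|u\|_\infty\le C\rho,\qquad\|u\|^2\le C\sqrt q/W,\qquad\rho^2\sqrt q\le C,\tag{B.1}$$

where the last bound uses $\beta\ge1/2$. In case (N), the sum over $k$ has independent, bounded, centered terms under $\mu$, with total variance $O(\Delta h)$. By Bernstein's inequality,

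$$\mu(|u|>\ell^3\theta)\le2e^{-c\ell^2}.\tag{B.2}$$

In case (S), this bound is trivial.

### B.2. Nuisance interactions

This construction is used only when $s\ge n^\zeta$. On the unused predictors, take a bipartite graph with two sides of size $\lfloor d/4\rfloor$ and $s'=\lfloor s/30\rfloor$ evenly spread edges. By Condition 4, its degrees are at most $\min(\Delta,C\sqrt s)$. Add to $m^0$ the baseline interaction on each edge and the baseline main effect on each endpoint. This respects the bounds on sparsity and degree, and preserves heredity.

Let $M$ be the smallest positive even integer with $D=s'M^2\ge n^{1+\zeta}$. Then

$$M^2\le C\max(1,n^{1+\zeta}/s).\tag{B.3}$$

Let $w(x)\in\mathbb R^D$ have the entries $s'^{-1/2}\psi_a^M(x_j)\psi_{a'}^M(x_k)$, over all edges $\{j,k\}$ and all $a,a'$. Then $|w|\le C$ and $\int ww^T=I/D$. For $t\in\mathbb R^D$, the function $\langle w,t\rangle$ is a sum of interactions satisfying (1.2), with Hölder norms at most

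$$Cs^{-1/2}M^\beta|t|_\infty.\tag{B.4}$$

If (B.4) is $o(1)$, adding this function preserves the class and both target sets.

Let $B$ be the $n\times D$ matrix with rows $w(X_i)^T$, and put $G=BB^T$.

**Lemma 4.** *Uniformly over densities $p\le2$, $\|G-I\|_{\rm op}\le n^{-\zeta/5}$ with probability tending to one.*

*Proof.* We have $G_{ii'}=s'^{-1}\sum_{\{j,k\}}\lambda_j\lambda_k$, where $\lambda_j=\sum_a\psi_a^M(X_{ij})\psi_a^M(X_{i'j})$. Under the uniform law, the $\lambda_j$ are bounded and independent, with mean $1\{i=i'\}$. The squared bounded differences sum to $O(s^{-1/2})$. By McDiarmid's inequality,

$$|G_{ii'}-1\{i=i'\}|\le\ell s^{-1/4}$$

outside a negligible event. Under $p$, the exceptional probability grows by a factor of at most four.

For $i\ne i'$, $E(G_{ii'}^2\mid X_{i'})\le C/D$. Bernstein's inequality for the truncated squares, and the boundedness of all entries, give

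$$\Lambda:=E\max_{i'}\sum_{i\ne i'}G_{ii'}^2\le C(n/D+\ell^4s^{-1/2})\le C\ell^4n^{-\zeta/2}.$$

Let $G^\circ$ be the off-diagonal part of $G$. It is four times the average, over all $T\subseteq\{1,\dots,n\}$, of the block $G_{T^c,T}$ extended by zeros. Given the observations in $T$, this block has independent rows. Their common second moment matrix $\Sigma$ has norm at most $2\|G_{T,T}\|_{\rm op}/D$.

A matrix with at most $n$ such rows has expected norm at most $(n\|\Sigma\|_{\rm op})^{1/2}+C(\ell\,E\max|\text{row}|^2)^{1/2}$ (Vershynin (2012), Theorem 5.48; the decoupling is from his Theorem 5.62). Therefore

$$E\|G^\circ\|_{\rm op}\le C\{n^{-\zeta}(C+E\|G^\circ\|_{\rm op})\}^{1/2}+C(\ell\Lambda)^{1/2}.$$

Thus $E\|G^\circ\|_{\rm op}=O(\ell^3n^{-\zeta/4})$, and Markov's inequality finishes the proof. ∎

### B.3. Known density

First let the design be uniform and the error variance be $v\ge1$. Compare $m^0$ with the mixture of $m^0+u_\sigma$ over uniform signs. Each sign governs one of $q$ cells, and $u^2$ has the same law on every cell. For independent $\sigma,\sigma'$ and $\bar\sigma=q^{-1}\langle\sigma,\sigma'\rangle$, we obtain

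$$1+\chi^2=E\Big\{\int\cosh(u^2/v)+\bar\sigma\int\sinh(u^2/v)\Big\}^n\le\exp\Big(\frac{Cn\rho^2\|u\|^2}{v^2}+\frac{Cn^2\|u\|^4}{v^2q}\Big).$$

By (B.1), the total variation distance tends to zero whenever

$$n/(vW)\to0.\tag{B.5}$$

Taking $v=1$ proves both parts of the theorem when $W\ge n^{1+\eta/2}$. Passing to subsequences, we assume from now on that $W<n^{1+\eta/2}$.

In part (b), we then have $sW^{1/(1+\beta)}\ge n^{1+\eta}/2$, and in particular $s\ge n^\zeta$. Under both hypotheses, add $\lambda\langle w,t\rangle$, where $t\sim N(0,I_D)$ and $\lambda^2=sM^{-2\beta}/\ell^3$. With probability tending to one, $|t|_\infty\le\ell$, so (B.4) is $o(1)$ for the coefficients $\lambda t$.

Given the design, the effective error covariance is $I+\lambda^2G$. By Lemma 4, with probability tending to one it dominates $vI$, where $v=1+\lambda^2/2$. The data can then be generated from the experiment with error variance $v$ by adding Gaussian noise, which cannot increase total variation. By (B.3),

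$$vW\ge c\ell^{-3}sW\min\{1,(s/n^{1+\zeta})^\beta\}\ge c\ell^{-3}n^{1+\zeta}.$$

So (B.5) holds, and part (b) follows.

### B.4. Unknown density

Now $s^{1+1/\beta}\theta^{-2/\beta}\ge n^{1+\eta}/2$. Since $\theta\ge\rho/s$ and $\beta\ge1/2$, the left side is at most $s^7W$. Hence $s\ge n^\zeta$ again. By (B.3),

$$\theta^2M^{2\beta}/s\le C\max(1/s,\,n^{-\beta(\eta-\zeta)})\le n^{-c}.\tag{B.6}$$

We choose the design so that, given the predictors, the nuisance interactions have mean almost exactly $u/2$.

*The prior.* Put $\vartheta=\ell^3\theta$, $\gamma=\ell^{-4}$ and $L=\lceil5/\zeta\rceil$. Let $z$ be $u/(2\vartheta)$ truncated to $[-1,1]$. Take a smooth function $\chi$ with $\chi(t)=t$ on $[-\ell,\ell]$, $|\chi|\le2\ell$ and $|\chi'|,|\chi''|\le1$. For $H=(H_1,\dots,H_L)\in(\mathbb R^D)^L$, define

$$\Phi_H(x)=\gamma\sum_{a=1}^L\Big\{z(x)\chi(\langle w(x),H_a\rangle)-\frac a2\chi(\langle w(x),H_a\rangle)^2\Big\},$$

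$$Z(H)=\int e^{\Phi_H},\qquad p_H=e^{\Phi_H}/Z(H).$$

Since $|\Phi_H|\le C\ell^{-2}$, every $p_H$ satisfies $\|p_H-1\|_\infty\le1/\log n$. Draw $H$ from

$$\pi(dH)\propto Z(H)^ne^{-|H|^2/2}\,dH,$$

and then draw $X_1,\dots,X_n$ independently from $p_H$.

The second derivative of $\log Z$ in a direction $t=(t_1,\dots,t_L)$ is

$$E_{p_H}\partial_t^2\Phi_H+\operatorname{Var}_{p_H}(\partial_t\Phi_H)\le C\sum_a\int\langle w,t_a\rangle^2=C|t|^2/D.$$

Because $n/D\to0$, $\pi$ is $1/2$-strongly log-concave. Now reflect, within each cell, the predictors on one side of the bipartite graph. This preserves $\mu$ and $z$, and turns $w$ into $-w$. So $Z(-H)=Z(H)$, and $\pi$ has mean zero.

Under a centered $1/2$-strongly log-concave law, unit linear functionals have tails at most $2e^{-x^2/4}$ (Ledoux (2001), Chapters 2 and 5). Thus $|H|_\infty\le\ell$ outside a negligible event. Since $p_H\le2$ and $|w|\le C$, the variables $t_{ia}=\langle w(X_i),H_a\rangle$ also satisfy

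$$P(|t_{ia}|>x)\le4e^{-cx^2}.\tag{B.7}$$

*The posterior.* The factor $Z(H)^n$ cancels the normalizing constants of the $n$ observations. The law $\Pi_X$ of $H$ given the design therefore has density proportional to $\exp\{\sum_i\Phi_H(X_i)-|H|^2/2\}$.

Let $\Gamma_X$ be defined in the same way with $\chi$ replaced by the identity, and write $\mathbf z=(z(X_i))_i$. Under $\Gamma_X$, the $H_a$ are independent Gaussian vectors with precision matrices $I+a\gamma B^TB\succeq I$, and

$$E(BH_a)=\gamma G(I+a\gamma G)^{-1}\mathbf z.\tag{B.8}$$

The Gaussian logarithmic Sobolev inequality gives

$$\mathrm{KL}(\Pi_X\|\Gamma_X)\le\tfrac12E_{\Pi_X}|\nabla\log(d\Pi_X/d\Gamma_X)|^2.$$

The gradient has norm at most $C\sum_{i,a}|t_{ia}|1\{|t_{ia}|>\ell\}$. By (B.7), the divergence tends to zero in expectation over the design. By Pinsker's inequality, we may replace $\Pi_X$ by $\Gamma_X$ at a total variation cost $o(1)$.

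*Rational approximation.* Partial fractions give, for $x\ge0$,

$$\sum_{a=1}^L\frac{c_a\gamma x}{1+a\gamma x}=1-\frac{(1-x)^L}{\prod_{a=1}^L(1+a\gamma x)},\qquad c_a=\frac{\gamma^{-L}(1+a\gamma)^L}{\prod_{a'\ne a}(a-a')}.\tag{B.9}$$

Put $g_H=\vartheta\sum_ac_a\langle w,H_a\rangle$. The two hypotheses share the design $p_H$ and have regression functions

$$m^0+g_H\qquad\text{and}\qquad m^0+u-g_H.$$

Outside a negligible event, the coefficients of $g_H$ are at most $\ell^C\theta$. By (B.4) and (B.6), both functions then belong to the class, and their targets differ as in Section B.1.

By (B.8) and (B.9), under $\Gamma_X$ the vector $(g_H(X_i))_i$ is Gaussian, with some covariance $\Sigma_X$ and mean $\vartheta\mathbf z-\mathbf r$. By Lemma 4, with probability tending to one,

$$|\mathbf r|\le\vartheta\sqrt n\,\|G-I\|_{\rm op}^L\le\ell^3n^{-1/2}.$$

By (B.2), $u(X_i)=2\vartheta z(X_i)$ for all $i$ outside a negligible event. Given the design, the laws of $(Y_i-m^0(X_i))_i$ under the two hypotheses are therefore

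$$N(\vartheta\mathbf z-\mathbf r,\,I+\Sigma_X)\qquad\text{and}\qquad N(\vartheta\mathbf z+\mathbf r,\,I+\Sigma_X).$$

Their total variation distance is at most $|\mathbf r|=o(1)$. The design has the same law under both hypotheses, so part (a) follows. ∎
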